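\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\D}{\mathbb D}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{{\mathfrak i}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\caph}{\operatorname{caph}}

\begin{document}

\title{Which geometric mean best preserves the Toeplitz structure?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare the geometric means of $p\ge 3$ semi-infinite Toeplitz matrices with positive rational symbols, not all proportional. All these means have the same Toeplitz part, and differ in a compact correction. To every mean that satisfies the Ando--Li--Mathias axioms and respects direct sums we attach a convex set. It determines the singular set of the correction in the unit disc, and hence the exponential decay rate of its entries.

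We prove that the ALM and NBMP means have the largest singular set among all such means, and we construct a mean that has the smallest one, for all the symbols at once. For these three means and for the Karcher mean, the $n$th root of the $n$th eigenvalue of the correction tends to the squared hyperbolic capacity of the singular set. If the zeros of the convex combinations of the symbols fill a set with nonempty interior, this limit is strictly smaller for the Karcher mean than for the ALM and NBMP means, and strictly smaller again for the new mean. Otherwise the four limits coincide.
\end{abstract}

\section{Introduction}

The ten axioms of Ando, Li and Mathias \cite{alm} do not single out a geometric mean of three or more positive definite matrices. They hold for the ALM mean \cite{alm}, the NBMP mean \cite{bmp,nakamura} and the Karcher mean \cite{ll}, among others. When the matrices are structured, one may choose among the means according to how much of the structure they retain.

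For semi-infinite Toeplitz matrices with positive continuous symbols, Bini, Iannazzo and Meng \cite{bim} showed that each of these three means has the form
\begin{equation}\label{eq:K}
G(T(a_1),\ldots,T(a_p))=T(g)+K_G,\qquad g=(a_1\cdots a_p)^{1/p},
\end{equation}
with $K_G$ compact. The choice of the mean thus affects only the correction $K_G$. This is also the expensive part of their computations, where it is stored as a finite block of low rank \cite{bmr}. In their experiments the ALM and NBMP corrections have almost equal numerical ranks: $17,30,44$ against $16,28,46$.

Upper bounds on numerical ranks are known for functions of one structured matrix \cite{mr,bcks}. For finite Toeplitz matrices of growing size, and more general sequences, the spectral distribution of the Karcher mean has recently been determined in \cite{flst}. For scalar symbols that distribution depends on $g$ alone. We are not aware of results that distinguish one mean from another by the decay of the correction.

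In this paper we ask which mean has the best correction, and which the worst, when the symbols are rational, as they are for banded matrices. We attach to each geometric mean an open convex set $D_G\subset\R^p$. The points of the unit disc where the vector of the arguments of the symbols leaves $D_G$ enclose a compact set $F_G$. This is the singular set of $K_G$, and the largest modulus of its points is the decay rate of the entries of $K_G$.

We show that $D_G$ always contains the set $D_0=\{|\theta_i-\theta_j|<\pi\}$ and is contained in a cylinder $\Pi$ over a permutohedron. The ALM and NBMP means have $D_G=D_0$, so they are the worst possible. The Karcher mean lies strictly between the two bounds, and we construct a mean $G_*$ that attains the upper one. For these four means we prove that the eigenvalues of the correction satisfy
\[
\lim_n\lambda_n(K_G)^{1/n}=\caph(F_G)^2,
\]
where $\caph$ is the hyperbolic capacity. In particular, the numerical ranks of the ALM and NBMP corrections are asymptotically equal. Outside an explicit degenerate case, the Karcher mean needs a smaller rank, by a constant factor, and $G_*$ a still smaller one. Theorem \ref{thm:main} collects these results. We prove that $G_*$ is optimal for the singular set and for the decay of the entries. We do not know whether it is also optimal for the decay of the eigenvalues.

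Several of our tools come from elsewhere. Fourier representations of Schur multipliers are familiar for means of two variables \cite{hk}, and the continuation argument in Lemma \ref{lem:bounds} belongs to multivariate L\"owner theory \cite{ptd}. The use of Blaschke products to estimate widths goes back to Fisher and Micchelli \cite{fm}. Averaging matrices through Szeg\H o's extremal problem comes from prediction theory \cite{hl} and complex interpolation \cite{ccrsw}. What is specific to $G_*$ is the weight in that problem, which we obtain from a controlled Hardy martingale, in the sense of \cite{garling}.

Section \ref{sec:prel} contains the preliminaries. In Section \ref{sec:corr} we find the singular set of the correction and compute $D_G$ for the classical means. Section \ref{sec:opt} constructs $G_*$, and Section \ref{sec:eig} deals with the eigenvalues. Examples are given in Section \ref{sec:ex} and open problems in Section \ref{sec:conc}.

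\section{Preliminaries}\label{sec:prel}

\subsection{Notation}

We write $\ii$ for the imaginary unit, $\D$ for the open unit disc and $\T$ for its boundary. We identify $\ell^2$ with the Hardy space $H^2\subset L^2(\T)$, denote by $P$ the orthogonal projection onto $H^2$, and set $Q=I-P$ and $T(a)f=P(af)$. The convention of \cite{bim} is recovered by changing $z$ into $1/z$. For an operator or a bounded function $A$ we put $A[f]=\langle Af,f\rangle$. Positive definite operators are bounded and invertible.

The vectors $e_1,\ldots,e_p$ are the standard basis of $\R^p$, and $x\cdot y=\sum_ix_iy_i$, also for complex vectors. We put $\one=\sum_ie_i$ and $V=\{\xi\in\R^p:\xi\cdot\one=0\}$. The letter $S$ denotes a nonempty proper subset of $\{1,\ldots,p\}$, $\one_S$ is its indicator vector, and $\theta_S$ is the average of the $\theta_i$ with $i\in S$. The support function of $D\subset\R^p$ is $h_D(\xi)=\sup_{\theta\in D}\theta\cdot\xi$, for $\xi\in V$. Positive constants $c,C$ may change from line to line.

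\subsection{Means of operators}

Let $w\in\R^p$ be a positive probability vector. A \emph{$w$-mean} assigns a positive definite operator $G(A)$ to each tuple $A=(A_1,\ldots,A_p)$ of positive definite operators on a separable complex Hilbert space, in such a way that
\begin{itemize}
\item[(M1)] $G(A)=\prod_iA_i^{w_i}$ if the $A_i$ commute;
\item[(M2)] $G(c_1A_1,\ldots,c_pA_p)=\prod_ic_i^{w_i}\,G(A)$ for $c_i>0$;
\item[(M3)] $G(A)\le G(B)$ if $A_i\le B_i$ for all $i$;
\item[(M4)] $G(M^*AM)=M^*G(A)M$ for invertible $M$ between Hilbert spaces;
\item[(M5)] $G(A\oplus B)=G(A)\oplus G(B)$.
\end{itemize}
Operations on tuples are componentwise. A \emph{geometric mean} is a permutation invariant $w$-mean, so that $w=\one/p$, which is self-dual: $G(A^{-1})=G(A)^{-1}$. Apart from (M5), these requirements are among the axioms of \cite{alm}.

The basic example is $A\#_sB=A^{1/2}(A^{-1/2}BA^{-1/2})^sA^{1/2}$, with $\#=\#_{1/2}$. The ALM and NBMP means equal $\#$ for $p=2$. For $p\ge3$ they are the limits of the iteration
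\begin{equation}\label{eq:iter}
A_k\longmapsto A_k\#_s\,G(A_1,\ldots,A_{k-1},A_{k+1},\ldots,A_p),\qquad k=1,\ldots,p,
\end{equation}
with $s=1$ and $s=(p-1)/p$, respectively. The Karcher mean is the positive definite solution $X$ of $\sum_i\log(X^{-1}A_i)=0$. All three are geometric means \cite{alm,bmp,nakamura,ll}.

\begin{lemma}\label{lem:C1}
Let $G$ be a $w$-mean. If $B'$ is the compression of the tuple $B$ to a closed subspace containing $f$, then $G(B)[f]\le G(B')[f]$. Moreover, $G$ is concave, and in finite dimension it is of class $C^1$.
\end{lemma}

\begin{proof}
For $\eps>0$ and large $C$ we have $B_i\le(1+\eps)B_i'\oplus CI$, which gives the first claim. Concavity follows by compressing $A\oplus B$ to the vectors $(\sqrt t f,\sqrt{1-t}f)$.

Let $X$ be a positive semidefinite tuple and $\gamma(t)=G(A+tX)[f]$, with $\|f\|=1$. For a small Hermitian matrix $M$, the compression of $G(A\otimes I+X\otimes M)$ to $f\otimes\C^n$ is $\gamma(M)$. Hence $\gamma$ is operator monotone near $0$, and differentiable by L\"owner's theorem. Such tuples $X$ span all directions, and a concave function whose partial derivatives exist everywhere is $C^1$ \cite[\S25]{rock}.
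\end{proof}

\subsection{Hyperbolic capacity}

For a compact set $F\subset\D$, let $m_n(F)$ be the infimum of $\max_F|B|$ over the Blaschke products $B$ of degree $n$. The hyperbolic capacity of $F$ is
\[
\caph(F)=\lim_nm_n(F)^{1/n}=\inf_nm_n(F)^{1/n}=\caph(\partial F).
\]
Equivalently, $-\log\caph(F)$ is the least Green energy of a probability measure on $F$. We use the following standard facts \cite{tsuji,st}.
\begin{itemize}
\item[(C1)] If compact sets $F_N$ decrease to $F$, or increase to $F$ minus a finite set, then $\caph(F_N)\to\caph(F)$.
\item[(C2)] If $F$ meets all small circles centered at some point, then $\caph(F)>0$.
\item[(C3)] If $F'\subset F$, the set $\D\setminus F'$ is connected and $F\setminus F'$ contains a disc, then $\caph(F')<\caph(F)$.
\end{itemize}
The last one follows from the uniqueness of the equilibrium measure and the strong maximum principle.

\subsection{Convex sets and singular sets}\label{sec:sets}

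The function $\sigma(\theta)=\sum_i\theta_i\cot\theta_i$ is strictly concave on $(-\pi,\pi)^p$ and tends to $-\infty$ at the boundary. Define
\begin{align*}
D_0&=\{\theta\in\R^p:\ |\theta_i-\theta_j|<\pi\text{ for all }i,j\},\\
D_1&=\R\one+\{\theta\in V\cap(-\pi,\pi)^p:\ \sigma(\theta)>0\},\\
\Pi&=\{\theta\in\R^p:\ \theta_S-\theta_{S^c}<\pi\text{ for all }S\}.
\end{align*}
These sets are open, convex, symmetric about $0$ and invariant under translation along $\one$. The section $\overline\Pi\cap V$ is a permutohedron. We call the points of $\pi\one_S+\R\one$ \emph{contact points}.

\begin{lemma}\label{lem:geom}
\begin{enumerate}
\item[\rm(i)] $D_0\subset D_1\subset\Pi$, and the contact points lie on all three boundaries. Apart from them, $\overline D_0\subset D_1$ and $\overline D_1\subset\Pi$.
\item[\rm(ii)] If $k\in\Z^p\setminus\Z\one$, then $\Pi\cap(\Pi+2\pi k)=\emptyset$.
\item[\rm(iii)] A class of $\R^p/2\pi\Z^p$ that misses $\Pi$ contains two points of $\overline\Pi$ of the form $\theta$ and $\theta-2\pi\one_S$.
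\end{enumerate}
\end{lemma}

\begin{proof}
(i) We work in $V$. Substitution shows that $\sigma$ vanishes at the contact points. Their convex hull is $\overline D_0\cap V$, the projection of $[0,\pi]^p$, so $\sigma>0$ on the rest of this set. If $\sigma(\theta)\ge0$ and $\theta_S-\theta_{S^c}=\pi$, then the average of $\theta$ over the permutations preserving $S$ is a contact point. By strict concavity it equals $\theta$.

(ii) Otherwise $\pi k\in\Pi$, which fails when $S$ is the set where $k$ is largest.

(iii) Choose $\theta$ in the class at least distance from $\R\one$. Subtracting $2\pi\one_S$ changes the squared distance by a positive multiple of $\pi-(\theta_S-\theta_{S^c})$. Thus every minimizer is in $\overline\Pi$. Since $\theta\notin\Pi$, some $\theta-2\pi\one_S$ is a minimizer too.
\end{proof}

\emph{Throughout the paper, $a_1,\ldots,a_p$ are rational functions, finite and positive on $\T$ and not all proportional.} Put $r_i=a_i/a_p$ and $u=(\log r_1,\ldots,\log r_p)$, which is real on $\T$. Let $\mathcal Z$ be the set of zeros and poles of the $r_i$ in $\D$. It is nonempty, by reflection in $\T$. Off $\mathcal Z$, the vector $\theta(z)=\operatorname{Im}u(z)$ is defined modulo $2\pi\Z^p$, and we always take $\theta_p=0$.

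For an open convex set $D$ with $D_0\subset D\subset\Pi$, let
\[
E(D)=\mathcal Z\cup\{z\in\D\setminus\mathcal Z:\ \text{no determination of }\theta(z)\text{ lies in }D\}.
\]
This is a compact subset of $\D$. Outside it, the determination lying in $D$ is unique by Lemma \ref{lem:geom}, and gives a holomorphic branch of $u$. Let $\Omega(D)$ be the component of $\overline\D\setminus E(D)$ containing $\T$, and let
\[
F(D)=\overline\D\setminus\Omega(D)
\]
be $E(D)$ with its holes filled. Up to finitely many points, $E(D_0)$ is the set of zeros in $\D$ of the convex combinations of $a_1,\ldots,a_p$.

A \emph{boundary value} at $z_0\in\partial F(D)\setminus\mathcal Z$ is a limit of $\theta(z_n)\in D$ with $z_n\in\Omega(D)$ and $z_n\to z_0$. It belongs to $\partial D$.

\begin{lemma}\label{lem:E}
\begin{enumerate}
\item[\rm(i)] All small circles centered at a point of $\mathcal Z$ meet $E(D)$. Hence $\caph F(D)>0$.
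\item[\rm(ii)] If $\theta^0$ is a boundary value at $z_0$, the local branch with $\theta(z_0)=\theta^0$ leaves $\overline D$ in every neighborhood of $z_0$.
\item[\rm(iii)] If $E(D_0)$ has empty interior, then $F(D_0)=F(\Pi)$. Otherwise,
\[
\caph F(\Pi)<\caph F(D_1)<\caph F(D_0).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) On such a circle $u$ has no continuous branch. Now use (C2).

(ii) Choose $\xi\in V$ with $\xi\cdot\theta^0=h_D(\xi)>0$. If the claim fails, the harmonic function $\xi\cdot\theta$ has a local maximum, so $\sum_i\xi_ir_i'/r_i\equiv0$. Then $\xi\cdot\theta$ is constant on $\Omega(D)$. It vanishes on $\T$, a contradiction.

(iii) Let $(D,D')$ be $(D_0,D_1)$ or $(D_1,\Pi)$. Suppose first that $D$ has a boundary value, at $z_0$, which is not a contact point. This value lies in $D'$, so $z_0\in\Omega(D')$. By (ii), there are discs arbitrarily close to $z_0$ on which $\theta\in\Pi\setminus\overline D$. They lie in $E(D)\setminus F(D')$ by Lemma \ref{lem:geom}(ii). Thus $E(D_0)$ has an interior point, and $\caph F(D')<\caph F(D)$ by (C3).

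Suppose instead that all the boundary values of $D$ are contact points. Then $\partial F(D)\subset E(\Pi)$, so $F(D)=F(\Pi)$. It remains to show that $E(D_0)$ has empty interior in this case. The bounded harmonic functions $\theta_i-\theta_j$ on $\Omega(D)$ vanish on $\T$ and have boundary limits at most $\pi$ off the finite set $\mathcal Z$. By the maximum principle, $\theta\in D_0$ on $\Omega(D)$.

Apply L\"uroth's theorem over $\R$, after a Cayley transform. It gives a rational function $R$ such that $r_i=b_i\circ R$ with real rational $b_i$, and $R$ is a real rational function of the $r_i$. The $r_i$ are real on $\T\cup\partial F(D)$, off $\mathcal Z$, so $R$ is real there apart from finitely many points. The open set $R(\Omega(D)\setminus\T)$ therefore contains the upper or the lower half-plane, up to a finite set. By conjugation, $(\arg b_i(x))_i$ has a determination in $D_0$ for all but finitely many nonreal $x$. Hence $E(D_0)$ has empty interior.
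\end{proof}

\section{The correction of a geometric mean}\label{sec:corr}

\subsection{The measures of a mean}

Toeplitz matrices are compressions of commuting operators, so we start from the derivative of a mean at commuting tuples. For $x\in\C^p$, define functions of $\xi\in V$ by
\begin{equation}\label{eq:v}
v_i(x)(\xi)=\exp\bigl(\tfrac12(w\cdot x-x_i)+\ii\,\xi\cdot x\bigr).
\end{equation}
They do not change when a multiple of $\one$ is added to $x$.

\begin{lemma}\label{lem:mu}
For each $w$-mean there are unique positive measures $\mu_i$ on $V$, of mass $w_i$, such that, at $L_i=\operatorname{diag}(e^{x^1_i},\ldots,e^{x^n_i})$ with $x^1,\ldots,x^n\in\R^p$,
\[
\bigl(G'(L)X\bigr)_{rs}=\sum_ik_i(x^r,x^s)(X_i)_{rs},\qquad k_i(x,y)=\int\overline{v_i(x)}\,v_i(y)\,d\mu_i .
\]
Moreover,
\begin{equation}\label{eq:rep}
\sum_ie^{x_i}k_i(x,y)=e^{w\cdot x},\qquad\sum_ie^{y_i}k_i(x,y)=e^{w\cdot y}.
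\end{equation}
If $G$ is self-dual, each $\mu_i$ is invariant under $\xi\mapsto-\xi$.
\end{lemma}

\begin{proof}
The complex linear extension of $G'(L)$ commutes with conjugation by diagonal unitaries. Hence it multiplies the off-diagonal matrix unit $E_{rs}$, placed in the $i$th variable, by a scalar. By (M5) and Lemma \ref{lem:C1}, the scalar is a continuous function $k_i(x^r,x^s)$. By (M1) the same formula holds for $r=s$, with $k_i(x,x)=w_ie^{w\cdot x-x_i}$. Applying (M3) in the direction of the matrix of all ones shows that the kernel $k_i$ is positive semidefinite.

From (M2) we get $k_i(x+z,y+z)=e^{w\cdot z-z_i}k_i(x,y)$ for $z\in\R^p$. Diagonal congruences give $k_i(x+t\one,y)=k_i(x,y)$. Therefore
\[
k_i(x,y)=e^{(w\cdot(x+y)-x_i-y_i)/2}\varphi_i(y-x),
\]
with $\varphi_i$ continuous and positive definite on $\R^p/\R\one$. By Bochner's theorem, $\varphi_i(x)=\int e^{\ii\xi\cdot x}d\mu_i$. Differentiating (M4) at $M=I$ gives \eqref{eq:rep}. Differentiating $G(A^{-1})=G(A)^{-1}$ gives $\varphi_i(-x)=\varphi_i(x)$.
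\end{proof}

For $p=2$, the equations \eqref{eq:rep} force $\varphi_i(x)=\sinh(w_i\tau/2)/\sinh(\tau/2)$, where $\tau=x_1-x_2$. That is,
\begin{equation}\label{eq:two}
d\mu_i=\frac{\sin\pi w_i}{\cosh2\pi s+\cos\pi w_i}\,ds,\qquad\xi=s(e_1-e_2).
\end{equation}
If $G=G^0(G^1,\ldots,G^q)$ is a composition of means, and the rows of the matrix $W$ are the weights of $G^1,\ldots,G^q$, the chain rule gives
\begin{equation}\label{eq:chain}
\varphi_i(x)=\sum_k\varphi^0_k(Wx)\,\varphi_i^k(x).
\end{equation}
Here a variable on which $G^k$ does not depend has zero weight and zero measure.

For a geometric mean we put $\mu=\sum_i\mu_i$ and define
\[
D_G=\operatorname{int}\Bigl\{\theta\in\R^p:\int e^{2\theta\cdot\xi}\,d\mu(\xi)<\infty\Bigr\}.
\]
This set is convex, symmetric and permutation invariant. The map $v=(v_i)_i$, with values in $\bigoplus_iL^2(\mu_i)$, is holomorphic on the tube $\R^p+\ii D_G$.

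\begin{lemma}\label{lem:bounds}
For every geometric mean, $D_0\subset D_G\subset\Pi$.
\end{lemma}

\begin{proof}
Let $\Lambda(x)=\bigoplus_ie^{x_i}I$, let $\mathcal N$ be the closed span of the vectors $v(y)-v(0)$ with $y\in\R^p$, and let $P_{\mathcal N}$ be the projection onto it. By \eqref{eq:rep}, $P_{\mathcal N}\Lambda(x)v(x)=0$ for real $x$. Hence
\[
v(x)=v(0)-\bigl(P_{\mathcal N}\Lambda(x)|_{\mathcal N}\bigr)^{-1}P_{\mathcal N}\Lambda(x)v(0).
\]
The right-hand side is holomorphic for $|\operatorname{Im}x_i|<\pi/2$, where $\Lambda(x)$ has positive definite real part. On bounded sets of $\xi$ it agrees with \eqref{eq:v}, by the identity theorem. So \eqref{eq:v} is square integrable for these $x$, and $D_0\subset D_G$.

Setting the variables in $S$ equal to $A$ and the others equal to $B$ gives a mean of two variables. By \eqref{eq:two}, $t\one_S\in D_G$ only if $|t|<\pi$. Averaging $\theta\in D_G$ over the permutations preserving $S$ now gives $\theta_S-\theta_{S^c}<\pi$.
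\end{proof}

\subsection{The singular set of the correction}

Let $G$ be a geometric mean, define $K_G$ by \eqref{eq:K}, and put $F_G=F(D_G)$. For $f\in H^2$ set
\[
\delta(f)^2=\sum_i\int\bigl\|Q\bigl(v_i(u)(\xi)f\bigr)\bigr\|^2\,d\mu_i(\xi).
\]
Although $\delta$ involves only the first derivative of $G$, it controls the correction from both sides.

\begin{theorem}\label{thm:sandwich}
If $0<m\le a_i\le M$ on $\T$, then $m\,\delta(f)^2\le K_G[f]\le M\,\delta(f)^2$ for all $f\in H^2$.
\end{theorem}

\begin{proof}
For $f\in L^2$ write $f_i=v_i(u)(\xi)f$. For positive definite $B_i$ and bounded $Z$ on $L^2$, we claim that
\begin{equation}\label{eq:tangent}
G(B)[f]\le\sum_i\int B_i[f_i]\,d\mu_i,\qquad\sum_i\int\langle Zf_i,a_if_i\rangle\,d\mu_i=\langle Zf,gf\rangle .
\end{equation}
By uniform approximation and dominated convergence, it suffices to check this when the $a_i$ are replaced by step functions. Compress to the finite-dimensional span of the restrictions of $f$ to their joint level sets. There the symbols form a diagonal tuple $L$. Lemma \ref{lem:C1} and homogeneity give $G(B)[f]\le G(B')[f]\le(G'(L)B')[f]$, which is the inequality. The identity is \eqref{eq:rep}.

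Now let $f\in H^2$ and $X=G(T(a_1),\ldots,T(a_p))$. Take $B_i=T(a_i)\oplus\eps I$ and let $\eps\to0$. Using the identity with $Z=I$ and $Z=Q$, we obtain
\[
X[f]\le\sum_i\int a_i[f_i-Qf_i]\,d\mu_i=g[f]+\sum_i\int a_i[Qf_i]\,d\mu_i\le g[f]+M\delta(f)^2 .
\]

For the lower bound, apply the inequality to the symbols $1/a_i$, the vector $gf$ and $B_i=T(a_i)^{-1}\oplus\eps I$. We have $v_i(-u)(-\xi)\,gf=a_if_i$. Self-duality and the symmetry of $\mu_i$ then give
\[
2g[f]-X[f]\le X^{-1}[Pgf]\le\sum_i\int T(a_i)^{-1}[Pa_if_i]\,d\mu_i .
\]
Finally,
\[
T(a_i)^{-1}[Pa_if_i]=a_i[f_i]-\inf_{\eta\in H^2}a_i[f_i-\eta]\le a_i[f_i]-m\|Qf_i\|^2 .
\]
Hence $2g[f]-X[f]\le g[f]-m\delta(f)^2$.
\end{proof}

As for analytic functionals, we say that a compact set $F\subset\D$ with connected complement \emph{carries} $K_G$ if, for each neighborhood $U\subset\D$ of $F$, there is $C_U$ such that $K_G[f]\le C_U\sup_U|f|^2$ for all $f\in H^2$. The next result justifies calling $F_G$ the singular set of $K_G$. Since $K_G\ge0$, its diagonal entries control all the others.

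\begin{theorem}\label{thm:carrier}
For every geometric mean, $F_G$ is the smallest set that carries $K_G$. The operator $K_G$ is compact, and its entries and eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ satisfy
\[
\limsup_n\,(K_G)_{nn}^{1/(2n)}=\max_{z\in F_G}|z|,\qquad\limsup_n\lambda_n^{1/(2n)}\le\caph(F_G).
\]
\end{theorem}

\begin{proof}
Put $\ell(f)=\frac1{2\pi\ii}\oint_\T v(u(z))f(z)\,dz$, so that $\delta(f)^2=\sum_{k\ge0}\|\ell(z^kf)\|^2$. Since $v(u)$ is holomorphic on $\Omega(D_G)$, the contour can be moved into $U$. By Theorem \ref{thm:sandwich}, $F_G$ carries $K_G$.

Suppose that $F$ carries $K_G$. Then $\|\ell(f)\|\le C_U\sup_U|f|$ for each neighborhood $U$ of $F$. By Runge's theorem $\ell$ extends to the functions holomorphic near $F$, and $z\mapsto\ell(1/(z-\cdot))$ continues $Qv(u)$ to the complement of $F$. So $v(u)$ continues analytically from $\T$ to $\overline\D\setminus F$.

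If $F_G\not\subset F$, Lemma \ref{lem:E}(i) provides a path in $\overline\D\setminus(F\cup\mathcal Z)$ from $\T$ to $F_G$. Let $z_0$ be its first point in $F_G$. Restricting to bounded sets of $\xi$, we see that the continuation along the path is given by \eqref{eq:v} in a full neighborhood of $z_0$. It is square integrable there, so $\theta(z)\in\overline D_G$ near $z_0$. This contradicts Lemma \ref{lem:E}(ii).

Taking $f=z^n$ bounds the first limit from above. Conversely, if $(K_G)_{nn}\le C\rho^{2n}$ with $\rho<1$, then the disc $|z|\le\rho$ carries $K_G$, by the Cauchy estimates, and so contains $F_G$.

Finally, let $\overline U\subset\D$ and let $B$ be a Blaschke product of degree $n$. On $BH^2$, which has codimension $n$, we have $K_G[f]\le C_U\max_{\overline U}|B|^2\|f\|^2$. Hence $\lambda_{n+1}\le C_Um_n(\overline U)^2$, and (C1) completes the proof.
\end{proof}

\subsection{ALM mean and NBMP mean}

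\begin{lemma}\label{lem:alm}
For the ALM and NBMP means, $D_G=D_0$. Moreover, for $i\ne j$ there are a ball $\Delta\subset V$ and $c>0$ such that, for all $s\in\R$,
\[
d\mu_i\ge c\,e^{-2\pi|s|}\,d\xi\quad\text{on }\ s(e_i-e_j)+\Delta .
\]
\end{lemma}

\begin{proof}
The estimate gives $D_G\subset D_0$, so by Lemma \ref{lem:bounds} it implies the first claim. We prove it by induction on $p$, starting from \eqref{eq:two}.

Let $p\ge3$ and $k\notin\{i,j\}$. The mean is unchanged by one step of \eqref{eq:iter}. Thus \eqref{eq:chain} gives $\mu_i\ge\mu_i^{(k)}*\nu_k$, where $\nu_k$ is a nonzero positive measure, and $\mu_i^{(k)}$ belongs to the mean of the variables other than $A_k$. By induction, $\mu_i^{(k)}$ satisfies the estimate within $V_k=\{\xi\in V:\xi_k=0\}$. It is therefore enough that $\nu_k$ dominate the convolution of a nonzero positive measure with the length measure of a segment transversal to $V_k$.

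For the NBMP mean, the operation $\#_s$ contributes to $\nu_k$ a convolution factor \eqref{eq:two} on the line through $e_k-w$, which is transversal. For the ALM mean, $\nu_k$ is the image of $\mu_k$ under $\xi\mapsto-\xi/(p-1)$, and $\mu_k\ge\mu_k^{(l)}*\nu_l$ for $l\ne k$. By induction, $\mu_k^{(l)}$ dominates a multiple of Lebesgue measure on a ball of $V_l$. This suffices, since $V_l\not\subset V_k$.
\end{proof}

\subsection{Karcher mean}

\begin{lemma}\label{lem:karcher}
For the Karcher mean, $D_G=D_1$, and
\[
d\mu_i\ge\exp\bigl(-2h_{D_1}(\xi)-C\sqrt{1+|\xi|}\bigr)\,d\xi\quad\text{on }V.
\]
\end{lemma}

\begin{proof}
Differentiate $\sum_i\log(G^{-1}A_i)=0$ at $A_i=\operatorname{diag}(1,e^{x_i})$, with $x\in V$, so that $G=I$. The $(1,2)$ entry reads
\[
\sum_i\frac{x_i}{e^{x_i}-1}\bigl((\dot A_i)_{12}-e^{x_i}\dot G_{12}\bigr)=0 .
\]
Since $\sum_ix_i=0$, this gives
\[
\varphi_i(x)=\frac{x_i/2}{\sinh(x_i/2)}\Bigl(\sum_j\frac{x_j}2\coth\frac{x_j}2\Bigr)^{-1}.
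\]
The first factor is the characteristic function of a logistic law on the line through $e_i-w$. For the second we use the classical formula
\[
\frac t2\coth\frac t2=1+\int_\R(1-\cos ts)\frac{\pi\,ds}{2\sinh^2\pi s}.
\]
It shows that the second factor is the Fourier transform of $\nu=\int_0^\infty e^{-pt}\nu_t\,dt$, where $\nu_t$ is the law at time $t$ of a symmetric L\'evy process in $V$. For $\theta\in V$,
\[
\int e^{2\theta\cdot\xi}\,d\nu_t=e^{t(p-\sigma(\theta))}\quad\text{if }\max_j|\theta_j|<\pi,
\]
and the integral is infinite otherwise. The logistic factor contributes $\theta_i/\sin\theta_i$, which is finite in this range. Hence $D_G=D_1$.

It suffices to prove the estimate for $\nu$. Given $\xi\ne0$, choose $\theta\in V\cap\partial D_1$ with $\theta\cdot\xi=h_{D_1}(\xi)$. Since $\sigma(\theta)=0$, the measures $e^{2\theta\cdot\eta-pt}d\nu_t(\eta)$ are the laws of another L\'evy process. Its mean velocity is $-\frac12\nabla(\sigma|_V)(\theta)$, a positive multiple of $\xi$. By compactness, its speed is bounded above and below, and its variance at time $1$ is bounded, uniformly in $\theta$. By Chebyshev's inequality, at each time in a certain unit interval it lies with probability at least $\frac12$ in the ball $B$ of center $\xi$ and radius $R=C\sqrt{1+|\xi|}$. Thus
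\[
\nu(B)\ge\tfrac12\exp(-2h_{D_1}(\xi)-CR).
\]
The Fourier transform of $\nu_1$ is positive and integrable, so $\nu_1$ has a density bounded below near $0$. By convolution, $\nu_n$ has density at least $c^n$ on the ball of radius $cn$ about $0$. Now use $\nu\ge e^{-pn}\nu_n*\nu$ with $n=\lceil R/c\rceil$.
\end{proof}

\section{A mean with the smallest singular set}\label{sec:opt}

In this section $w=\one/p$, $h=h_\Pi$, and $\Sigma$ is the simplex with vertices $e_1,\ldots,e_p$. We first construct a random walk $X+\ii Y$ in $\Sigma+\ii V$ that leads from $w$ to a vertex and keeps $Y$ small.

Let $\omega_1,\omega_2,\ldots$ be independent and uniform on $\T$. Suppose that $X=(1-t)X^-+tX^+$, with $X^\pm\in\Sigma$ and $0<t<1$. A \emph{step} along $[X^-,X^+]$ adds to the current position the vector
\[
(\chi(\omega_n)-t)(X^+-X^-).
\]
Here $\omega_n$ is the first unused variable, and $\chi$ maps $\D$ conformally onto the strip $0<\operatorname{Re}z<1$, with $\chi(0)=t$. Thus a step follows a planar Brownian motion until it leaves a strip. The new real part is $X^-$ or $X^+$, and in either case the increment $\Delta Y$ has a symmetric law. If $l=\theta\cdot(X^+-X^-)$ satisfies $|l|<\pi$, then
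\begin{equation}\label{eq:step}
\E\bigl[e^{\theta\cdot\Delta Y};\text{ the step ends at }X^+\bigr]=\frac{\sin tl}{\sin l}.
\end{equation}
We call such an expectation the \emph{$\theta$-weight} of the event.

A step is \emph{short} if $h(X^+-X^-)<\pi$. Since $\operatorname{Im}\chi$ has tails of order $e^{-\pi|y|}$, a finite tree of short steps has $\E e^{h(\Delta Y)}<\infty$. Steps along $[w,e_i]$ are short, because $h(e_i-w)\le\pi(p-1)/p$. A \emph{round} is a finite tree of short steps that starts at $w$ and ends at $w$ or at a vertex.

The first lemma adapts the usual proof of Bochner's tube theorem.

\begin{lemma}\label{lem:return}
From each relative interior point of $\Sigma$ there is a finite tree of short steps that ends in $\{w,e_1,\ldots,e_p\}$.
\end{lemma}

\begin{proof}
Write the point as $w+\sum_jx_j(e_j-w)$, where $x_j\ge0$, some $x_j$ is zero, and $\sum_jx_j<1$. Fix $0<\kappa<\frac12$ so small that $q(x)=\sum_j(x_j-\kappa x_j^2)<1-\kappa$.

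If two coordinates are positive, take in their plane the line tangent to the level set of $q$. Follow it in both directions for a length $\rho$, or until a coordinate vanishes, and make a step along this segment. Along the way $q$ decreases, so $\sum_jx_j$ never reaches $1$, where $q\ge1-\kappa$. For a small fixed $\rho$ the step is short. It either lowers $q\ge0$ by $\kappa\rho^2$ or annihilates a coordinate. After a bounded number of steps we are on some segment $[w,e_j]$, and at most one more step is needed.
\end{proof}

\begin{lemma}\label{lem:round}
For each $\theta\in\Pi$ there is a round in which ending at $w$ has $\theta$-weight less than $\frac12$.
\end{lemma}

\begin{proof}
We may take $\theta\in V$, so that $|\theta_i|<\pi$. Either some $\theta_k$ is zero, or the least positive and the greatest negative entries differ by less than $\pi$. Hence there is a point $X^0$ with $\theta\cdot X^0=0$ that is a vertex or lies on an edge $[e_k,e_l]$ with $|\theta_k-\theta_l|<\pi$.

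Write $w=X^0/(2p)+\sum_i\alpha_ie_i$. Then $\alpha_i>0$ and $\sum_i\alpha_i\theta_i=0$. Add to $X^0/(2p)$ the vectors $\alpha_ie_i/N$, in cyclic order, and normalize the partial sums. We obtain points $X^0,X^1,\ldots,X^{pN}=w$ with $\theta\cdot X^n=O(1/N)$, where each $X^n$ lies between $X^{n-1}$ and a vertex. Read backwards, this is a finite tree leading from $w$ to the vertices. For large $N$ all its steps have $|l|<\pi$, so its total $\theta$-weight $M$ is finite.

Shrink the tree towards $w$ by the factor $1-\eps$. It now lies in the interior of $\Sigma$, has total weight at most $M$ by \eqref{eq:step}, and ends at the points $(1-\eps)e_i+\eps w$. From these points make a last step along $[w,e_i]$. By \eqref{eq:step}, ending at $w$ has weight $O(\eps)$. Fix $\eps$ so that this is less than $\frac14$.

It remains to make the steps short. Subdivide finely each segment of the shrunken tree, and replace the step along it by the nearest-neighbor walk. By the strong Markov property of Brownian motion, the law of the outcome is unchanged. Interrupt the resulting walk after $n$ steps. By symmetry, the remainder of an interrupted walk has weight at least $1$. So the weight of being interrupted is at most the weight of the complete paths with more than $n$ steps, which tends to $0$. The interrupted walks stand at finitely many interior points, independent of $n$, and Lemma \ref{lem:return} completes them with bounded weight. For large $n$ they contribute less than $\frac14$.
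\end{proof}

We now choose each round according to the current value of $Y$.

\begin{lemma}\label{lem:walk}
The rounds can be chosen, depending on the past, so that the walk started at $w$ stops almost surely at a point $Z=e_J+\ii Y$, and $\E e^{\theta\cdot Y}<\infty$ for all $\theta\in\Pi$.
\end{lemma}

\begin{proof}
Fix $0<t<1$. By continuity and compactness, finitely many rounds suffice in Lemma \ref{lem:round} for all $\theta\in t\overline\Pi\cap V$. Let
\[
H(Y)=\eps^{-1}\log\sum_\theta e^{\eps t\,\theta\cdot Y},
\]
where $\theta$ runs over the vertices of $\overline\Pi\cap V$. Then $H\ge th$, the gradient of $H$ lies in $t\overline\Pi$, and
\[
H(Y+y)-H(Y)\le\min\{\nabla H(Y)\cdot y+C\eps|y|^2,\ h(y)\}.
\]
At the position $w+\ii Y$, use a round suited to $\theta=\nabla H(Y)$. Replacing $e^{\theta\cdot\Delta Y}$ by $e^{H(Y+\Delta Y)-H(Y)}$ increases the weight of ending at $w$ by at most
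\[
\E\bigl[e^{h(\Delta Y)}(1-e^{-C\eps|\Delta Y|^2})\bigr].
\]
For small $\eps$ this is less than $\frac14$ for each of the finitely many rounds. Hence there is $C_t\ge1$ such that, for all $n$, the state after $n$ rounds satisfies
\[
\E[e^{th(Y)};\text{ not stopped}]\le C_t(3/4)^n,\qquad\E[e^{th(Y)};\text{ stopped}]\le C_t .
\]

Let $t_k\uparrow1$. In the $k$th phase, use the strategy for $t_k$ during $n_k$ rounds, measuring $Y$ from its value at the start of the phase. Choose $n_k$ with $C_{t_k}(3/4)^{n_k}\le1/(2C_{t_{k+1}})$. The walk then stops almost surely. For fixed $t<1$, the phases with $t_k<t$ contain finitely many rounds and contribute a finite factor. Since $h$ is subadditive, stopping in phase $k$ contributes $O(2^{-k})$ to $\E e^{th(Y)}$. This expectation is therefore finite for every $t<1$.
\end{proof}

\begin{theorem}\label{thm:opt}
For each $p\ge3$ there is a geometric mean $G_*$ with $D_{G_*}=\Pi$. On matrices it satisfies all ten axioms of Ando, Li and Mathias.
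\end{theorem}

\begin{proof}
Let $Z=e_J+\ii Y$ be as in Lemma \ref{lem:walk}. The real part of the walk is a bounded martingale, so $J$ is uniformly distributed. Let $\mathcal H_+$ be the closed span, with vector coefficients, of the monomials in the $\omega_n^{\pm1}$ whose last nonzero exponent is positive. Define $\mathcal H_-$ in the same way with a negative exponent. These two spaces and the constants give an orthogonal decomposition of $L^2$. Set
\[
G_\pm(A)[f]=\min_{\eta\in\mathcal H_\pm}\E\,A_J[f+\eta].
\]

Properties (M3)--(M5) are immediate. For commuting positive definite $L_i$, put
\[
M_L=\exp\Bigl(\tfrac12\sum_i(Z_i-w_i)\log L_i\Bigr).
\]
At the $n$th step of the walk, the corresponding expression changes by a bounded holomorphic function of $\omega_n$ that vanishes at $0$. By bounded convergence, multiplication by $M_L$ and by its inverse preserves $f+\mathcal H_+$. Since $M_L^*M_L=L_J\prod_iL_i^{-w_i}$, this change of variable proves (M1) and, for scalar $L_i$, (M2). For $G_-$, use $\overline Z$ in place of $Z$.

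At a diagonal tuple $L$ the minimizing function is $M_L^{-1}f$. Thus $G_+(A)[f]\le\E A_J[M_L^{-1}f]$, with equality at $A=L$, and the right-hand side is the derivative at $L$. Since $e^{-x\cdot(Z-w)/2}=v_J(x)(-Y/2)$, the measure $\mu_i$ of $G_\pm$ is the law of $\mp Y/2$ on the event $J=i$.

If $f+\eta$ is the minimizer for $G_+(A)$, then $A_J(f+\eta)$ is orthogonal to $\mathcal H_+$ and has mean $G_+(A)f$. It is therefore the minimizer for $G_-(A^{-1})$ at that vector. This gives $G_-(A^{-1})=G_+(A)^{-1}$.

For matrices, Szeg\H o's formula in the form of Helson and Lowdenslager \cite{hl} states that $\log\det G_\pm(A)=\E\log\det A_J$. This is the determinant identity. (For a weight depending on finitely many $\omega_n$, apply the formula on the circle to one variable at a time, starting from the last. Then approximate $A_J$ by its conditional expectations, which are uniformly bounded above and below.)

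Let $G_*(A)$ be the Karcher mean of the $2\,p!$ operators $G_\pm(A_{\tau(1)},\ldots,A_{\tau(p)})$, where $\tau$ runs over the permutations. It is a geometric mean and satisfies the determinant identity. It is concave and continuous by Lemma \ref{lem:C1}. The choice $\eta=0$ and self-duality place it between the harmonic and arithmetic means. In \eqref{eq:chain} the vector $Wx$ is a multiple of $\one$, so the measure $\mu$ of $G_*$ is an average of permuted laws of $\pm Y/2$. Lemmas \ref{lem:walk} and \ref{lem:bounds} give $D_{G_*}=\Pi$.
\end{proof}

\section{Decay of the eigenvalues}\label{sec:eig}

We show that the eigenvalue bound in Theorem \ref{thm:carrier} is exact for our four means. For a nonnegative quantity $N(f)$, write $N(f)\preceq\delta(f)$ if for each $0<\eps<1$ there is $C$ such that $N(f)\le C\delta(f)^{1-\eps}$ for all unit vectors $f\in H^2$. Call $z_0\in\D$ \emph{observable} if $|f(z_0)|\preceq\delta(f)$.

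\begin{lemma}\label{lem:obs}
\begin{enumerate}
\item[\rm(i)] If all the points of $\partial F_G\setminus\mathcal Z$ are observable, then $\lambda_n^{1/(2n)}\to\caph(F_G)$.
\item[\rm(ii)] A point $z_0\in\D\setminus\mathcal Z$ is observable if $\sum_i(r_i-r_i(z_0))\psi_i=1$ on $\T$, for some $\psi_i\in L^\infty(\T)$ with $\|Q(\psi_if)\|\preceq\delta(f)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix $\eps$. Let $\Gamma_N$ be the compact set of the $z\in\partial F_G$ such that $|f(z)|\le N\delta(f)^{1-\eps}$ for all unit $f$. By (C1), $\caph(\Gamma_N)\to\caph(F_G)>0$.

For large $N$, choose $z_0,\ldots,z_n\in\Gamma_N$ maximizing the product of their mutual pseudohyperbolic distances. Let $B_j$ be the Blaschke product with zeros $z_k$, $k\ne j$. By maximality, $|B_j(z_j)|=\max_{\Gamma_N}|B_j|\ge\caph(\Gamma_N)^n$. Some unit vector $f=\sum_jc_jB_j$ is orthogonal to the first $n$ eigenvectors of $K_G$, and some $|c_j|$ is at least $1/(n+1)$. By Theorem \ref{thm:sandwich},
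\[
\frac{\caph(\Gamma_N)^n}{n+1}\le|f(z_j)|\le N(\lambda_{n+1}/m)^{(1-\eps)/2}.
\]
Let $n\to\infty$, then $N\to\infty$, then $\eps\to0$. The opposite bound is in Theorem \ref{thm:carrier}.

(ii) Let $q$ be a common denominator of the $r_i$ with $q(z_0)\ne0$. Then $q/(z-z_0)=\sum_iq_i\psi_i$, where $q_i=q\,(r_i-r_i(z_0))/(z-z_0)$ are polynomials. Hence
\[
|q(z_0)f(z_0)|\le\Bigl\|Q\frac{qf}{z-z_0}\Bigr\|\le\sum_i\|q_i\|_\infty\|Q(\psi_if)\|.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:shift}
Fix a ball $\Delta\subset V$, a point $\zeta\in V+\ii V$ and $0<\eps<1$. If $\xi\in V$ and $d\mu_i\ge\beta^{-2}d\eta$ on $\xi+\Delta$, then
\[
\bigl\|Q(e^{\ii(\xi+\zeta)\cdot u}f)\bigr\|\le C(\beta\,\delta(f))^{1-\eps}
\]
for unit $f\in H^2$, with $C$ independent of $\xi$, $\beta$ and $f$.
\end{lemma}

\begin{proof}
The function $\Psi(\eta)=Q(v_i(u)(\xi+\eta)f)$ is entire on $V+\ii V$. It is bounded on bounded sets, uniformly in $\xi$ and $f$. Its norm $\alpha$ in $L^2(\Delta)$ is at most $\beta\delta(f)$, and we must estimate it at a fixed point $\zeta'$.

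There is $A>1$ such that the value at $\zeta'$ of a polynomial of degree $n$ is at most $A^{n+1}$ times its $L^2(\Delta)$ norm. To see this, expand in Legendre polynomials on a cube inside $\Delta$. By the Cauchy estimates, the Taylor polynomial of $\Psi$ of degree $n$ has error at most $CA^{-n/\eps}$ on $\Delta\cup\{\zeta'\}$. Thus $\|\Psi(\zeta')\|\le CA^n(\alpha+A^{-n/\eps})$ for all $n\ge0$. Optimizing in $n$ gives $C\alpha^{1-\eps}$.
\end{proof}

\begin{theorem}\label{thm:rate}
If $G$ is the ALM, NBMP or Karcher mean, or a geometric mean with $D_G=\Pi$, then $\lim_n\lambda_n(K_G)^{1/n}=\caph(F_G)^2$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:obs}, it suffices to show that each $z_0\in\partial F_G\setminus\mathcal Z$ is observable.

\emph{The case $D_G=\Pi$, with $p\ge2$.} Here $z_0$ may be any point of $E(\Pi)\setminus\mathcal Z$. By Lemma \ref{lem:geom}(iii), the vector $(r_i(z_0))_i$ has two logarithms $y$ and $y'=y-2\pi\ii\one_S$ with imaginary parts in $\overline\Pi$. For real $y$, formula \eqref{eq:rep} gives on $\T$
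\[
\sum_i(r_i-e^{y_i})\,\psi_i^y=e^{w\cdot u}-e^{w\cdot y},\qquad\psi_i^y=\int v_i(y)(-\xi)\,v_i(u)(\xi)\,d\mu_i .
\]
This identity continues analytically to $\operatorname{Im}y\in2\Pi$. Subtracting its versions for $y$ and $y'$, we find
\[
\sum_i(r_i-r_i(z_0))(\psi_i^y-\psi_i^{y'})=e^{w\cdot y}(e^{-2\pi\ii|S|/p}-1)\ne0 .
\]
Put $\theta=\operatorname{Im}y$. Since $\|Q(v_i(u)f)\|$ is bounded, H\"older's inequality gives
\begin{align*}
\|Q(\psi_i^yf)\|&\le C\int e^{\theta\cdot\xi}\,\|Q(v_i(u)f)\|^{1-\eps}d\mu_i\\
&\le C\delta(f)^{1-\eps}\Bigl(\int e^{2\theta\cdot\xi/(1+\eps)}d\mu_i\Bigr)^{(1+\eps)/2}.
\end{align*}
The last integral is finite. The same holds for $y'$, and Lemma \ref{lem:obs}(ii) applies.

\emph{The ALM and NBMP means.} A boundary value at $z_0$ lies in $\partial D_0$, so some $a_i/a_j$ is negative at $z_0$. Let $\delta_\#$ be the quantity $\delta$ for $T(a_i)\#T(a_j)$. For two variables $D_0=\Pi$, so the first case gives $|f(z_0)|\preceq\delta_\#(f)$. By \eqref{eq:two},
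\[
\delta_\#(f)^2=\sum_\pm\int_\R\bigl\|Q\bigl((a_i/a_j)^{\ii s\pm1/4}f\bigr)\bigr\|^2\frac{ds}{\cosh2\pi s}.
\]
By Lemmas \ref{lem:alm} and \ref{lem:shift}, the norms in the integral are at most $C(e^{\pi|s|}\delta(f))^{1-\eps}$. Hence $\delta_\#(f)\preceq\delta(f)$.

\emph{The Karcher mean.} We use the coordinates $x_1,\ldots,x_{p-1}$, with $x_p=0$, and the tube $\mathcal T=\{\operatorname{Im}x\in D_1\}$, on which $|\operatorname{Im}x_j|<2\pi$. Let $\mathcal A$ be the class of holomorphic functions on $\mathcal T$ that grow at most polynomially when $\operatorname{Im}x$ stays in a compact subset of $D_1$.

For $\psi\in\mathcal A$, the quotient $\psi/\prod_j\cosh(x_j/8)$ is holomorphic and decays exponentially. By shifting the contour, its Fourier transform $\phi$ is $O(e^{-th_{D_1}(\xi)})$ for each $t<1$. So $\psi(u)$ is a finite linear combination of integrals $\int_V\phi(\xi)e^{\ii(\xi+\zeta)\cdot u}d\xi$, with $\zeta\in\ii V$. Lemmas \ref{lem:karcher} and \ref{lem:shift}, with $t>1-\eps$, give $\|Q(\psi(u)f)\|\preceq\delta(f)$.

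It remains to solve $\sum_{j<p}(e^{x_j}-r_j(z_0))\psi_j=1$ in $\mathcal A$. Let $q_j(x_j)$ be the monic polynomial whose simple roots are the logarithms of $r_j(z_0)$ with imaginary part in $[-3\pi,3\pi]$. Since $z_0\in E(D_1)$, no point $\gamma$ of the finite grid $\{q_1=\cdots=q_{p-1}=0\}$ lies in $\mathcal T$. By convexity, there is an affine function $l_\gamma$ with real linear part such that $l_\gamma(\gamma)=0$ and $\operatorname{Im}l_\gamma>0$ on $\mathcal T$. The polynomial $l=\prod_\gamma l_\gamma$ vanishes on the grid, so successive division gives $l=\sum_jq_js_j$ with polynomials $s_j$. The functions
\[
\psi_j=\frac{q_j(x_j)}{e^{x_j}-r_j(z_0)}\cdot\frac{s_j}{l}
\]
belong to $\mathcal A$ and solve the equation.
\end{proof}

Combining Theorems \ref{thm:carrier}, \ref{thm:opt} and \ref{thm:rate} with Lemmas \ref{lem:E}, \ref{lem:bounds}, \ref{lem:alm} and \ref{lem:karcher}, we obtain the comparison of the means.

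\begin{theorem}\label{thm:main}
Let $p\ge3$, and let $a_1,\ldots,a_p$ be rational functions, finite and positive on $\T$ and not all proportional. Put $\varrho_G=\limsup_n\lambda_n(K_G)^{1/n}$.
\begin{enumerate}
\item For every geometric mean $G$,
\[
F_{G_*}\subset F_G\subset F_{\rm ALM}=F_{\rm NBMP},\qquad\varrho_G\le\varrho_{\rm ALM}=\varrho_{\rm NBMP}.
\]
Among all geometric means, $\limsup_n(K_G)_{nn}^{1/n}$ is minimized by $G_*$ and maximized by the ALM and NBMP means.
\item For $G_*$ and for the ALM, NBMP and Karcher means, $\varrho_G=\caph(F_G)^2\in(0,1)$. The number of eigenvalues of $K_G$ greater than $\eps$ is asymptotic to $\log\eps/\log\varrho_G$ as $\eps\to0$.
\item If the set of zeros in $\D$ of the convex combinations of $a_1,\ldots,a_p$ has an interior point, then
\[
\varrho_{G_*}<\varrho_{\rm Karcher}<\varrho_{\rm ALM}.
\]
Otherwise these rates coincide, and $F_G$ is the same for all geometric means.
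\end{enumerate}
\end{theorem}

\section{Examples}\label{sec:ex}

The test symbols of \cite{bim} are $x+2+\alpha$, $(x+1)^2+\alpha$ and $(2x+1)^2+\alpha$, where $x=z+1/z$ and $\alpha>0$. At the zero $x=(-1+\ii\sqrt\alpha)/2$ of the third symbol, the first two have the same nonzero imaginary part and different real parts. Their ratio is therefore not real, and $0$ is a convex combination of the three symbols on an open set near that zero. The strict inequalities of Theorem \ref{thm:main} hold for all these tests.

In the next example the rates have a closed form. Let $b=\beta+z+1/z$ with $\beta>2$, let $\kappa=(\beta+2)/(\beta-2)$, and take $a_i=b^{i-1}$ for $i=1,\ldots,p$. Then $\Omega(D_G)=\{|\arg b|<t_G\}$, where $t_G$ is the supremum of the $t$ with $t\,(0,1,\ldots,p-1)\in D_G$. We have
\[
t_{\rm ALM}=t_{\rm NBMP}=\frac\pi{p-1},\qquad t_{G_*}=\frac{2\pi}p .
\]
For $p=3$, the number $t_{\rm Karcher}\approx1.837$ is the root of $\tan t=-2t$ in $(\pi/2,\pi)$.

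The function $(b/(\beta+2))^{\pi/(2t_G)}$ maps $\Omega(D_G)\setminus\T$ conformally onto the right half-plane slit along $[k,1]$, where $k=\kappa^{-\pi/(2t_G)}$. The classical modulus of this ring gives, for the four means,
\[
\varrho_G=\exp\Bigl(-2\pi\,\frac{\mathsf K(k)}{\mathsf K(\sqrt{1-k^2})}\Bigr),
\]
where $\mathsf K$ is the complete elliptic integral of the first kind. As $\kappa\to\infty$ we have $-\log\varrho_G\sim2\pi t_G/\log\kappa$. Letting first $\eps\to0$ and then $\kappa\to\infty$, the numerical ranks for $p=3$ are thus in the proportion
\[
\text{ALM}:\text{NBMP}:\text{Karcher}:G_*\ \approx\ 1:1:0.855:0.75 .
\]
For general $p$, the ratio between $G_*$ and ALM is $p/(2p-2)$, which tends to $\frac12$.

In this example the decay of the entries is determined by the largest ellipse with foci $\beta\pm2$ inside the sector $|\arg b|<t_G$. This ellipse grows strictly with $t_G$ up to $\pi/2$. Hence, for $p\ge4$, the entries also decay at strictly different rates for the ALM mean, the Karcher mean and $G_*$.

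\section{Conclusions and open issues}\label{sec:conc}

For rational symbols, the singular set of the correction depends on the geometric mean only through the convex set $D_G$. The ALM and NBMP means have the smallest possible convex set, the mean $G_*$ has the largest, and the Karcher mean lies strictly between them. For these four means, the capacity of the singular set gives the exact decay rate of the eigenvalues.

For an arbitrary geometric mean we have only the upper bound $\varrho_G\le\caph(F_G)^2$, and it remains open whether $\varrho_G\ge\varrho_{G_*}$ always holds. Our construction of $G_*$ is not a practical algorithm, and it would be useful to find a mean with $D_G=\Pi$ that is defined by an equation or a simple iteration. Finally, our inputs are exactly Toeplitz. When they have corrections of their own, $K_G$ need not be positive, and its singular values require a different argument.

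\end{document}
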